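# Implicit Bias of Stochastic Gradient Descent at Any Learning Rate: A Conservation Law and a Sharp Forgetting Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of its initialization does stochastic gradient descent (SGD) keep when it interpolates a data set? Existing answers for linear networks involve an integral over the unknown trajectory. We give an explicit answer for discrete multi-pass SGD on fully connected linear networks of any depth $L\ge2$, with $n$ samples in dimension $d$ and $n/d\to\psi<1$. SGD converges to an interpolator at *every* fixed normalized learning rate $s$, although the linearized model is unstable for $s>2$. The solution is governed by a new approximate conservation law that does not involve the spectrum of the data. This law yields a sharp transition at $s_c=2L(1-\psi)$. For large initialization, the distance to the minimum norm interpolator grows like $\|\theta(0)\|$ below $s_c$ and like $\|\theta(0)\|^{1/L}$ at $s_c$. Above $s_c$, the relative squared distance is at most $s_c/(s-s_c)$ at every initialization scale, and this constant is optimal. We also treat unbalanced layers, and prove the same law and transition for two-layer non-linear networks.

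## 1 Introduction

An over-parameterized model has many interpolating solutions, and the training algorithm decides which one is returned. Consider the deep linear network

$$f(x)=W_L\cdots W_1x=\theta^Tx. \tag{1}$$

From a balanced initialization, the choice made by gradient flow (GF) is known [2, 13]. It is the minimum norm interpolator $\theta^*$ plus a remnant of the initial predictor $\theta(0)$. This remnant grows without bound with the initialization scale.

To pass from GF to SGD, Lyu and Zhu [13] proposed the rank-1 linear network as a proxy for (1). They argued that depth and sampling noise together weaken the dependence on $\theta(0)$. Their account is qualitative, since it expresses the effect through an integral along a random trajectory. They left open the exact size of the effect, unbalanced initialization, and non-linear networks. The underlying question is: *how much of its initialization does SGD forget?*

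**Our contributions.** We answer this question in high dimension, for the discrete algorithm with its true sampling noise.

- **Convergence and selection at any learning rate.** SGD on a standard linear network converges to an interpolator at any fixed multiple of the linear stability threshold. Its limit satisfies an explicit scalar equation, up to an error that vanishes for large initialization (Theorem 1). The layers need not be balanced.

- **A sharp forgetting transition.** Above an explicit learning rate, the distance from the solution to $\theta^*$ is bounded independently of the initialization scale. At or below that rate it is unbounded. We find the exact asymptotics in all three regimes (Corollary 1.1).

- **Non-linear networks.** The same equation governs two-layer networks with a smooth centered activation. It gives the factor by which SGD shrinks the initial function in the learned predictor (Theorem 2).

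The proofs also show that both architectures follow a rank-1 network under SGD, which justifies the proxy of [13] in this regime.

**Organization.** Section 2 gives the setup. Section 3 treats linear networks and Section 4 non-linear ones. Section 5 concludes. All proofs are in the Appendix.

### Related Works

For diagonal linear networks, [15, 6] showed that SGD shrinks the effective initialization by a trajectory-dependent factor. Theorem 3 of [13] is a statement of this type for rank-1 networks. Its derivation takes SGD to preserve balancedness, which fails at second order in the step size. We do not use that theorem, and the loss of balancedness is the source of our effect.

GF conserves the imbalance between layers [1, 5], while finite steps and noise make it drift [11, 20]. The equilibria of this drift under persistent noise are described in [20]. In interpolation the noise dies out, so one must find where the drift stops. The recent study of forgetting in [4] identifies the order of the drift but not its sign. The catapult phase of full-batch descent in a wide two-layer linear model ends at twice the stability threshold [12]. The endpoint of a catapult near that threshold is computed for a scalar model in [9], and the probability of SGD spikes is studied in [8].

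Our use of a high-dimensional limit follows the approach of [14, 3, 7], which treat other models. That training freezes the first layer outside the span of the data is well known, see [19]. The new ingredients are the conservation law and the global analysis based on it.

## 2 Preliminaries and Setup

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$. We set $\Gamma=XX^T/d$ and $\Sigma=X^TX/n$. The projection onto the row space of $X$ is $P$, and $P_\perp=I-P$. The minimum norm interpolator is $\theta^*=X^T(XX^T)^{-1}y$. Limits of random quantities are in probability as $n\to\infty$, and $o_P$ has its usual meaning.

**Over-parameterized regression.** We use the following data model.

**Assumption 1.** *The matrix $X$ is deterministic, $n/d\to\psi\in(0,1)$, $\|x_i\|^2=d$ for all $i$, and $\Lambda^{-1}I\preceq\Gamma\preceq\Lambda I$ for a constant $\Lambda$. The labels are random, with $\mathbb E\langle m,y\rangle^4\le C\|m\|^4$ for all $m\in\mathbb R^n$, and $\|\theta^*\|\to\epsilon>0$.*

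An example is a typical matrix of random signs, with labels given by a Gaussian linear teacher plus independent Gaussian noise.

**SGD.** Each step draws an independent uniform index $i$ and takes a gradient step on $\frac12(f(x_i)-y_i)^2$ in all layers. The step size is $\eta=\gamma/d$, with $\gamma>0$ fixed. Labels, initialization and indices are independent.

**Definition 1 (Initialization with gains $c_1,\dots,c_L>0$).** *The hidden layers of (1) have width $k=o(n)$. The entries of $W_1(0)$ are independent $\mathcal N(0,c_1^2/d)$. For $1<l<L$, $W_l(0)$ is $c_l$ times an orthogonal matrix, and $\|W_L(0)\|\to c_L$. The upper layers are independent of $W_1(0)$.*

Equal gains give the usual fan-in scaling with orthogonal hidden layers [16].

**Rank-1 networks.** For $k=1$ we have $\theta=\xi v$ with $\xi=a_2\cdots a_L$. With residual $r=X\theta-y$, SGD reads

$$v\leftarrow v-\eta\,\xi\, r_ix_i,\qquad a_l\leftarrow a_l-\eta\, r_i\langle v,x_i\rangle\prod_{l'\ne l}a_{l'}. \tag{2}$$

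The balanced depth-$L'$ rank-1 network of [13] follows (2) with $L=2L'-1$.

## 3 Implicit Bias of SGD for Standard and Rank-1 Linear Networks

### 3.1 A conservation law and the selected interpolator

Let $b_0=\min_{l\ge2}c_l^2$ and $q_0=\psi c_1^2$, and define

$$\Pi(b)=\prod_{l=2}^L(b+c_l^2-b_0),\qquad G(b)=b-\frac\gamma2\int_0^b\Pi,\qquad H_0=q_0-G(b_0). \tag{3}$$

The following calculation motivates these definitions. In (2), put $q=\|Pv\|^2$ and $b=\min_la_l^2$, and suppose that $y=0$. One step changes $q$ by exactly $\eta r_i^2(\gamma\xi^2-2)$. To first order it changes every $a_l^2$ by $-2\eta r_i^2$, so that $\xi^2=\Pi(b)$. The residual cancels in the ratio of the two increments. Thus, whichever sample is drawn,

$$H=q-G(b)$$

is conserved to first order. At $\gamma=0$ this is the imbalance conserved by GF. Non-zero labels break the law, but we show that they do so by a controlled amount and in one direction.

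**Theorem 1 (Implicit bias of SGD at any learning rate).** *Fix $L\ge2$ and any $\gamma>0$. Under Assumption 1 and Definition 1, with probability tending to one, SGD converges to an interpolator, and*

$$\theta(\infty)=\theta^*+\sqrt{\frac{\Pi(b)}{\Pi(b_0)}}\;P_\perp\theta(0)+o_P(1), \tag{4}$$

*where the possibly random number $b>0$ satisfies*

$$\gamma\,\Pi(b)<2,\qquad H_0\le\frac{\epsilon^2}{\Pi(b)}-G(b)\le H_0+\omega(\epsilon). \tag{5}$$

*The function $\omega$ depends only on $L,\gamma,q_0,c_2,\dots,c_L$. As $\epsilon\to0$, $\omega(\epsilon)=O(\epsilon)$, and $\omega(\epsilon)=o(\epsilon)$ if $H_0=0$.*

On the interval where $\gamma\Pi(b)<2$, the function $G$ is positive and increasing. The middle expression in (5) is therefore strictly decreasing, and (5) determines $b$ up to the error $\omega$.

### 3.2 The forgetting transition

As in [13], we measure the dependence on the initialization by $D=\|\theta(\infty)-\theta^*\|^2/\|\theta^*\|^2$. For equal gains $c_l=c$, put

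$$s=\gamma c^{2L-2},\qquad \rho=\frac{c^L}{\epsilon}=\lim\frac{\|\theta(0)\|}{\|\theta^*\|},\qquad s_c=2L(1-\psi).$$

Here $s$ is the limit of $\eta\|\nabla_Wf(x_i)\|^2$ at initialization, so the linearized model is unstable for $s>2$.

**Corollary 1.1.** *Suppose the gains are equal.*

*(i) If $s>s_c$, then at every initialization scale, $D\le\dfrac{s_c}{s-s_c}+o_P(1)$.*

*(ii) Fix $s$, and let $n\to\infty$ and then $\rho\to\infty$. Then*

$$D\sim\begin{cases}(1-\psi)\,b_*^{L-1}\rho^2,& s<s_c,\\ (1-\psi)\,\rho^{2/L},& s=s_c,\\ s_c/(s-s_c),& s>s_c,\end{cases}$$

*where $b_*$ is the smallest positive root of $2Lb-sb^L=s_c-s$.*

**Effects of depth and stochasticity.** Both are needed. At depth one, $P_\perp\theta$ never changes, and for $s>2$ the distance to $\theta^*$ never decreases. GF on the rank-1 network conserves $q-b$, so it behaves as in the first case with $b_*=1-\psi$. If $\psi>1-1/L$, then $s_c<2$ and the transition lies inside the linearly stable range.

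**Effects of initialization.** Above $s_c$, a large initialization matters only through its direction. Comparing (4) with the first-order optimality condition shows that the limiting solution is

$$\arg\min_\theta\ \|\theta\|-\sqrt{\frac{2L}{s}}\,\Big\langle\theta,\frac{\theta(0)}{\|\theta(0)\|}\Big\rangle\quad\text{s.t. }X\theta=y.$$

With coefficient $1$ in place of $\sqrt{2L/s}$, this is the potential found in [13] for GF at *infinite* depth.

For unequal gains, the transition occurs where $H_0$ changes sign, at $\gamma_c=2(b_0-q_0)/\int_0^{b_0}\Pi$. For $\gamma>\gamma_c$ we have $D\le(1-\psi)c_1^2/H_0+o_P(1)$, and this bound is attained as $\epsilon\to0$.

## 4 Implicit Bias of SGD for Non-linear Networks

Consider $f(x)=\sum_{j=1}^ku_j\sigma(\langle w_j,x\rangle)$ with both layers trained and $\log n\ll k\ll n$. Initialize independently $w_j\sim\mathcal N(0,I/d)$ and $u_j=\pm k^{-1/2}$ with uniform signs. Assume that $\sigma'$ is bounded and Lipschitz, and that $\mathbb E\sigma(z)=0$ and $\mathbb E\sigma'(z)^2=1$ for $z\sim\mathcal N(0,1)$. The last condition is a normalization, so a rescaled $\tanh$ qualifies.

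With $w\sim\mathcal N(0,I/d)$, define

$$K(x,x')=\tfrac{\langle x,x'\rangle}{d}\,\mathbb E[\sigma'(\langle w,x\rangle)\sigma'(\langle w,x'\rangle)],\qquad K_0(x,x')=\mathbb E[\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)].$$

The same letters denote the training Gram matrices. Let $\mathsf I y=K(\cdot,X)K^{-1}y$ be the kernel interpolant of $y$, and let $\mathsf If_0$ be that of the initial outputs $f_0(X)$. Let $X_+$ consist of $X$ and at most $n$ test inputs of the same norm, with $\|X_+\|^2=O(d)$.

**Theorem 2 (Implicit bias of SGD for two-layer networks).** *Let Assumption 1 hold with its last condition replaced by $y^TK^{-1}y/d\to\epsilon^2>0$, and suppose that $\operatorname{tr}(K^{-1}K_0)/d\to q_0$. Fix any $\gamma,\delta>0$, and then any sufficiently large $T$. With probability tending to one, the network at step $\lfloor T/\eta\rfloor$ is within $\delta$, in root mean square over $X_+$, of*

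$$\mathsf Iy+\sqrt b\,(f_0-\mathsf If_0). \tag{6}$$

*Here $b$ satisfies (5) with $\Pi(b)=b$ and $H_0=q_0-1+\gamma/4$.*

**Comparison with the kernel regime.** Linearized training with the kernel $K$ gives (6) with $b=1$ [10]. Under SGD, by contrast,

$$b\longrightarrow\frac1\gamma\Big(2-\sqrt{(\gamma-2)^2+4\gamma q_0}\Big)_+\qquad\text{as }\epsilon\to0 .$$

The transition is at $\gamma_c=4(1-q_0)$. This is positive, because the Gaussian Poincaré inequality gives $K_0\preceq K$ and hence $q_0\le\psi$. For $\gamma>\gamma_c$ and every $\epsilon$, we have $b\le4\epsilon^2/(\gamma-\gamma_c)$. The remnant of the initial function is then at most of the order of the labels.

## 5 Discussion & Conclusion

In high dimension, SGD replaces the conserved imbalance of GF by a quantity that depends on the learning rate. The sign of its initial value decides whether a large initialization survives training. The same law holds for rank-1, standard linear and two-layer non-linear networks.

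**Limitation.** The results are asymptotic in $n$ at fixed $\gamma$ and $\epsilon$. At fixed $\epsilon$, (5) is a two-sided bound, which becomes an equation as $\epsilon\to0$. We use equal input norms, batch size one, width $o(n)$, and orthogonal hidden layers when $L\ge3$. Theorem 2 takes $n\to\infty$ before $T\to\infty$ and does not cover ReLU.

# Appendix

**Organization of Appendix.** A.1–A.3 analyze the rank-1 recursion. A.4 proves Theorem 1 and A.5 its consequences. Appendix B proves Theorem 2.

Throughout, $\Delta$ is a one-step increment and $\mathbb E_t$ is expectation given the labels, the initialization and the past indices. Constants $C$ do not depend on $n$, but may depend on a fixed horizon $T$. Note that $\eta\asymp1/n$. We discard events at time zero whose probability tends to zero.

## A Proofs for Section 3

In A.1–A.3 we study (2) from any initialization, independent of $y$, such that

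$$\mathbb E\langle m,Xv_0\rangle^4\le C\|m\|^4\ \ \forall m,\qquad \|Pv_0\|^2\to q_0>0,\qquad a_l(0)\to c_l. \tag{7}$$

Since $P_\perp v$ is constant and does not affect the other variables, we take $v=Pv$ there.

### A.1 Probabilistic estimates

**Lemma 1.** *Let $\mathcal E_t$ be an adapted process in a Hilbert space and $\vartheta$ a stopping time. Suppose that for $t<\vartheta$,*

$$\eta^{-2}\|\mathbb E_t\Delta\mathcal E\|^2+\eta^{-1}\mathbb E_t\|\Delta\mathcal E\|^2\le C(\|\mathcal E_t\|^2+\delta_t),$$

*where $\delta_t\ge0$ and $\max_{t\le T/\eta}\mathbb E[\delta_t1_{t<\vartheta}]\to0$. If $\mathbb E\|\mathcal E_0\|^2\to0$, then $\mathbb E\max_{t\le T/\eta}\|\mathcal E_{t\wedge\vartheta}\|^2\to0$.*

*Proof.* Let $e_t=\mathbb E\max_{t'\le t}\|\mathcal E_{t'\wedge\vartheta}\|^2$. Cauchy–Schwarz for the drift and Doob's inequality for the martingale part give $e_t\le o(1)+C\eta\sum_{t'<t}e_{t'}$. Apply Gronwall's inequality. □

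Let $\vartheta$ be the first time that one of $\|v\|,|a_l|,\|\theta^*\|$ exceeds a constant $M$, chosen in A.3. Put $h=Xv$. Split $v=\bar v+\hat v$, where $\bar v_t=\beta_t(\Sigma)\theta^*$ and

$$\beta_0=0,\qquad\beta_{t+1}(\lambda)=\beta_t(\lambda)+\eta\xi_t\lambda\,(1-\xi_t\beta_t(\lambda)). \tag{8}$$

Then $\mathbb E_t\Delta\hat v=-\eta\xi^2\Sigma\hat v$. For $t\le\vartheta\wedge T/\eta$, the coefficient of $\lambda^N$ in the polynomial $\beta_t$ is at most $C^N/N!$ in absolute value.

**Lemma 2.** *The following hold uniformly in $t\le T/\eta$ for the process stopped at $\vartheta$.*

*(i) $\mathbb E\langle m,h_t\rangle^4\le C\|m\|^4$ for every deterministic $m$. In particular $\mathbb E[\|r_t\|_4^41_{t<\vartheta}]\le Cn$.*

*(ii) Let $B$ be a matrix known at time zero, with $\|B\|\le C$ and rank $o(n)$. If $\|B\Gamma^Nh_0\|=o_P(\sqrt n)$ for each $N\ge0$, then $\max_t\|B\Gamma^NX\hat v_t\|=o_P(\sqrt n)$ for each $N$. If also $\|B\Gamma^Ny\|=o_P(\sqrt n)$ for each $N$, then $\max_{t<\vartheta}\|Br_t\|=o_P(\sqrt n)$.*

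*Proof.* (i) Let $\mathsf m_t=\sup_{\|m\|\le1}\mathbb E\langle m,h_t\rangle^4$. Fix a unit vector $m$ and put $Y=\langle m,h_t\rangle$. Before $\vartheta$, we have $\Delta Y=-\gamma\xi r_i(\Gamma m)_i$, so

$$|\mathbb E_t\Delta Y|\le\tfrac Cn|\langle\Gamma m,r\rangle|,\qquad\mathbb E_t(\Delta Y)^N\le\tfrac Cn\sum_ir_i^N(\Gamma m)_i^N\quad(N=2,4).$$

Use $(Y+\Delta Y)^4\le Y^4+4Y^3\Delta Y+8Y^2(\Delta Y)^2+3(\Delta Y)^4$, the identity $r=\xi h-y$, and Hölder's inequality. This gives $\mathsf m_{t+1}\le\mathsf m_t+\frac Cn(\mathsf m_t+1)$, which proves (i).

(ii) Apply Lemma 1 to $\mathcal E=\big(n^{-1/2}(2\Lambda)^{-N}B\Gamma^NX\hat v\big)_{N\ge0}$. By dominated convergence, $\mathbb E\|\mathcal E_0\|^2\to0$. The drift shifts the index $N$, so its norm is at most $C\eta\|\mathcal E\|$. Moreover $\sum_i\|B\Gamma^{N+1}e_i\|^4\le C\Lambda^{4N}\operatorname{rank}B$, so Cauchy–Schwarz gives

$$\mathbb E_t\|\Delta\mathcal E\|^2\le Cn^{-2}\big(1+\|r\|_4^2\sqrt{\operatorname{rank}B}\big).$$

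By (i), this has expectation $o(\eta)$. The last claim follows from $r=\xi X\hat v+\xi X\bar v-y$ and the bound on the coefficients of $\beta_t$. □

### A.2 The limiting system

Let $[\lambda_-,\lambda_+]\subset(0,\infty)$ contain the non-zero spectrum of $\Sigma$ for all large $n$. Let $\nu$ be a measure of mass $\epsilon^2$ on this interval. A *solution* consists of such a $\nu$, absolutely continuous functions $\beta(\tau,\lambda),a_l(\tau),V(\tau)$, and a measurable $U(\tau)\in[\lambda_-V,\lambda_+V]$, such that

$$\dot\beta=\xi\lambda(1-\xi\beta),\qquad\dot a_l=-(\xi U+\chi)\prod_{l'\ne l}a_{l'},\qquad\dot V=(\gamma\xi^2-2)\xi^2U+\gamma\xi^2\bar R. \tag{9}$$

Here

$$\xi=\prod_la_l,\qquad\chi=\int\lambda\beta(\xi\beta-1)\,d\nu,\qquad\bar R=\int\lambda(\xi\beta-1)^2\,d\nu,$$

and the initial values are $\beta=0$, $a_l=c_l$, $V=q_0$. We also write

$$R=\bar R+\xi^2U,\qquad p=\int\beta\,d\nu,\qquad q=V+\int\beta^2d\nu,\qquad b=\min_la_l^2.$$

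We will use the following compactness property. Consider a bounded sequence that solves the integrated form of (9) on a bounded interval, with errors tending to zero. Then a subsequence converges to a solution. Indeed, we may assume that $\nu$ converges weakly, $(a,V)$ uniformly, and $U$ weak-$*$. The linear equation for $\beta$ then gives its uniform convergence, and (9) is affine in $U$.

**Lemma 3.** *Solutions are uniformly bounded and extend to $[0,\infty)$. Uniformly over all solutions, $R\to0$ and $b\to b_\infty$. The limit satisfies (5) and $\mu\le\gamma\Pi(b_\infty)\le2-\mu$ for a constant $\mu>0$.*

*Proof.* In Steps 1–3, constants depend only on $L,\gamma,q_0,c_l$ and an upper bound for $\epsilon$, except in the proof that $b$ stays positive.

**Step 1: two identities.** Work on the maximal interval where $b>0$. All $a_l^2$ have derivative $-2\xi(\xi U+\chi)$, so $\xi=\sqrt{\Pi(b)}$. Also $\beta\ge0$, so $0\le p\le\epsilon\sqrt q$. Put

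$$A(b)=\tfrac12\int_0^b\sqrt\Pi,\qquad F=p-A(b).$$

Since $\xi^2\chi=\xi\bar R-\dot p$, the system (9) gives

$$\dot F=\xi R\ge0,\qquad\frac{d}{d\tau}(q-b)=\gamma\xi^2R=\gamma\xi\dot F. \tag{10}$$

For GF, the first identity is the decrease of the Bregman divergence of the potential in [2, 13]. We use $F$ as a clock.

**Step 2: boundedness for every $\gamma$.** Let $Q=1+\max_{[0,\tau]}q$. Since $-A(b_0)\le F\le p$, both $A(b)$ and $F-F(0)$ are at most $C\sqrt Q$. As $A(b)\ge b^{(L+1)/2}/(L+1)$, we obtain

$$b\le CQ^{1/(L+1)},\qquad\xi\le CQ^{(L-1)/(2L+2)}.$$

Integrating (10) gives $Q\le CQ^{L/(L+1)}$. So $q$, $b$ and $F$ are bounded, and $p\le C\epsilon$.

Because $\beta\ge0$, we have $\dot b\ge-2\lambda_+q\,\Pi(b)\ge-Cb$. Hence $b$ never vanishes. A solution on a finite interval can be continued forever with $U=\lambda_-V$.

**Step 3: the conservation law.** Define $\Xi$ by $\Xi(A(b))=\frac12\int_0^b\Pi$, and $\Xi=0$ on $(-\infty,0]$. Then $\Xi$ is non-decreasing, convex and $C^1$. Moreover

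$$\xi=\Xi'(p-F),\qquad H=q-G(b)=q-b+\gamma\,\Xi(p-F).$$

Let $\bar p=\sup p$. Since $F$ is monotone and $0\le p\le\bar p$, the integral $\int_0^\tau\xi\,dF$ lies between

$$\Xi(A(b_0))-\Xi(-F)\qquad\text{and}\qquad\Xi(A(b_0)+\bar p)-\Xi(\bar p-F).$$

Together with (10) and $\Xi(-F)\le\Xi(p-F)\le\Xi(\bar p-F)$, this gives, at all times,

$$0\le H-H_0\le\gamma\big[\Xi(A(b_0)+\bar p)-\Xi(A(b_0))\big]\le C\bar p\le C\epsilon. \tag{11}$$

If $H_0=0$ we can improve this, using $q\le b+C\epsilon$. Fix $\delta\in(0,b_0)$. Until $b$ first reaches $\delta$, we have $\beta\le\Pi(\delta)^{-1/2}$ and so $p\le\epsilon^2\Pi(\delta)^{-1/2}$. Afterwards $F\ge-A(\delta)$, so $A(b)\le A(\delta)+C\epsilon$. For small $\epsilon$ this gives $b\le2\delta$ and $p\le\epsilon\sqrt{3\delta}$. As $\delta$ is arbitrary, $\bar p=o(\epsilon)$. These bounds on $C\bar p$ define $\omega$.

**Step 4: convergence.** From now on constants may also depend on $\epsilon$ and $\lambda_\pm$. On $[0,1]$, $\xi$ is bounded below, so $\beta(1,\cdot)\ge1/C$. Since $\dot\beta>0$ whenever $\beta<1/\sup\xi$, we have $\beta\ge1/C$ for all $\tau\ge1$. It follows that $\dot b\ge2\xi(1/C-C\xi)$ for $\tau\geq1$. Thus $\xi\ge1/C$ at all times, and consequently $\beta\le C$.

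By (10), $\int_0^\infty R<\infty$. The function $\bar R+\xi^2V$ is Lipschitz and comparable to $R$, so $R,\bar R,V\to0$. Next,

$$q-b=g(b)+O\big(V+\sqrt{\bar R}\big),\qquad g(b)=\epsilon^2/\Pi(b)-b. \tag{12}$$

The left side converges by (10), and $g$ is strictly decreasing. So $b\to b_\infty$ and $q\to\epsilon^2/\Pi(b_\infty)$. Now (11) gives the second part of (5).

**Step 5: the limit is strictly stable.** We have $\dot\xi=-(\xi U+\chi)\sum_l\xi^2/a_l^2$ and $-\chi(\xi U+\chi)\le\xi^2U^2/4$. Hence

$$\frac{d\bar R}{d\tau}=-2\xi^2\int\lambda^2(\xi\beta-1)^2d\nu+2\dot\xi\chi\le-\bar R/C+CV^2. \tag{13}$$

Also $V>0$ always, because $q_0>0$ and $\dot V\ge-CV$.

Suppose that $\gamma\Pi(b_\infty)\ge2$. Then (9) gives $\dot V\ge-o(1)V$ as $\tau\to\infty$. This has two consequences. First, $\bar R/V^2$ is bounded, by (13). Second, $\int_\tau^\infty V\big/V(\tau)\to\infty$. By (10) and (12),

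$$g(b_\infty)-g(b(\tau))=\gamma\int_\tau^\infty\xi^2R+O(V(\tau))>0$$

for large $\tau$. Thus $b(\tau)>b_\infty$, so $\gamma\xi^2>2$ and $\dot V>0$ for all large $\tau$. This contradicts $V\to0$.

**Step 6: uniformity.** Where $\gamma\xi^2\le2-\mu'$, we have $\dot V\le-\mu'V/C+C\bar R$. With (13), this shows that for a large constant $C'$, the quantity $V+C'\bar R$ decays exponentially once it is small. Meanwhile $|\dot b|\le C(V+\sqrt{\bar R})$. So a solution that reaches $\gamma\xi^2<2-2\mu'$ with $V+\bar R$ small enough keeps $\gamma\xi^2\le2-\mu'$ and converges exponentially.

By Steps 4 and 5, every solution meets this open condition at some time, for some $\mu'>0$. The set of solutions is compact under convergence on bounded intervals. A finite subcover gives the uniform statements. □

### A.3 SGD on the rank-1 network

**Proposition 1.** *Assume Assumption 1 and (7), and let $M$ be large. For every fixed $T$, $\mathbb P(\vartheta>T/\eta)\to1$. Given $\delta>0$ and any sufficiently large $T$, with probability tending to one, at step $\lfloor T/\eta\rfloor$,*

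$$\|\xi Pv-\theta^*\|\le\delta,\qquad|\xi-\sqrt{\Pi(b)}|\le\delta,$$

*for some $b$ satisfying (5) and $\mu\le\gamma\Pi(b)\le2-\mu$.*

*Proof.* Take $M$ larger than $\epsilon$ and than the bounds on $\sqrt q$ and $a_l$ in Lemma 3. Set $\tau=\eta t$, $V=\|\hat v\|^2$ and $U=\hat v^T\Sigma\hat v$. Let $\nu$ be the spectral measure of $\Sigma$ at $\theta^*$. We work up to time $\vartheta\wedge T/\eta$.

Apply Lemma 2(ii) with $B=y^T\Gamma^{-1}/\sqrt n$. Its hypothesis holds by (7) and the independence of $v_0$ and $y$. It follows that $\langle\hat v,\Sigma^N\theta^*\rangle$ and $\langle\hat v,\Sigma^N\bar v\rangle$ tend to zero uniformly in time, for each $N$. Therefore, up to uniform $o_P(1)$ errors,

$$\|v\|^2=q,\qquad\|r\|^2/n=R,\qquad\langle r,h\rangle/n=\xi U+\chi .$$

The increment $\Delta\hat v$ equals $-\eta\xi r_ix_i$ plus a predictable vector of norm $O(\eta)$. Since $\eta\|x_i\|^2=\gamma$,

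$$\mathbb E_t\Delta V=\eta\big(-2\xi^2U+\gamma\xi^2\|r\|^2/n\big)+O(\eta^2).$$

So the drifts of $V$ and $a_l$ agree with (9) up to $o_P(\eta)$. The recursion (8) is the Euler scheme for $\beta$.

The increments of $V$ and $a_l$ have conditional second moments at most $C\eta^2(1+\|r\|_\infty^2)$. Lemma 2(i) gives $\mathbb E[\|r\|_\infty^21_{t<\vartheta}]\le C\sqrt n$. Hence the martingale parts have total variance $O(n^{-1/2})$.

With probability tending to one, the path therefore solves the integrated form of (9) with an error tending to zero. By compactness it is uniformly close to a solution. The choice of $M$ then excludes $\vartheta\le T/\eta$, and Lemma 3 gives the rest. □

### A.4 Proof of Theorem 1

**Reduction to the rank-1 network.** SGD commutes with orthogonal changes of basis in the hidden layers. So we may take $W_l(0)=c_lI$ for $1<l<L$ and $W_L(0)=a_L(0)e_1^T$, with $W_1(0)$ still Gaussian. Write $W_1(0)=e_1v_0^T+Z$, where $Z$ has zero first row. Then (7) holds with $q_0=\psi c_1^2$, and $\|Z\|,\|v_0\|\le C$.

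Run (2) from $v_0$ with the same sample indices as the network. This process is independent of $Z$. Define

$$\tilde W_1=e_1v^T+Z,\qquad\tilde W_l=c_lI+(a_l-c_l)e_1e_1^T,\qquad\tilde W_L=a_Le_1^T.$$

The predictor of $\tilde W$ is $\xi v$. Let $\mathcal E=W-\tilde W$, measured in Frobenius norm, and stop at $\vartheta$ or when $\|\mathcal E\|>1$.

Let $J(W)$ be the Jacobian of $W\mapsto P\theta(W)$. The SGD step at $W$ is $-\eta r_i(W)J(W)^Tx_i$. Where the layers have bounded operator norms, $\theta$ and $J$ are bounded and Lipschitz, with constants independent of the dimensions. So the difference between the SGD steps at $W$ and at $\tilde W$ has mean of norm at most $C\eta\|\mathcal E\|$. Its second moment is at most $C\eta^2d\|\mathcal E\|^2\le C\eta\|\mathcal E\|^2$.

The SGD step at $\tilde W$ differs from $\Delta\tilde W$ only in the layers $l\ge2$. In each of them, the difference is a single row equal to a bounded predictable multiple of $\eta r_i(Zx_i)^T$. Thus Lemma 1 applies with

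$$\delta_t=\|Z\Sigma(\xi v-\theta^*)\|^2+\frac\eta n\sum_ir_i^2\|Zx_i\|^2 .$$

By independence of $Z$, $\mathbb E[\delta_t1_{t<\vartheta}]=O(k/d)\to0$. Hence $\max_{t\le T/\eta}\|W-\tilde W\|_F\to0$.

At step $\lfloor T/\eta\rfloor$, Lemma 2(i) and Gaussian tail bounds give $\max_i(|\langle v,x_i\rangle|+\|Zx_i\|)=o_P(\sqrt d)$. So only the first layer contributes to the leading order of $\|\nabla_Wf(x_i)\|$. For $\Theta=JJ^T$, viewed on the row space, we obtain

$$\max_i|\eta\,x_i^T\Theta x_i-\gamma\xi^2|\to0,\qquad\Theta\succeq(\xi^2-o_P(1))I. \tag{14}$$

**Convergence at finite $n$.** Write $e=P\theta-\theta^*$.

**Lemma 4.** *Suppose that at $W^\circ$ the layers have operator norms at most $M'$, that $\Theta\succeq\mu'I$, and that $\eta x_i^T\Theta x_i\le2-\mu'$ for all $i$. There are $C,\delta_0>0$, depending only on $M',\mu'$ and the fixed parameters, such that the following holds. If $\|e\|\le\delta\le\delta'\le\delta_0$ at $W^\circ$, then with probability at least $1-C\delta/\delta'$, SGD stays within Frobenius distance $\delta'$ of $W^\circ$ and converges to an interpolator.*

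*Proof.* We perturb the argument of [17], keeping $\Theta$ fixed at $W^\circ$. Before leaving the ball, $\|e\|\le C\delta'$ and $\|\Delta W\|_F\le C\eta|r_i|\sqrt d\le C\delta'$. Taylor's formula gives $\Delta e=-\eta r_i\Theta x_i+\upsilon$, with

$$\|\mathbb E_t\upsilon\|\le C\delta'\eta\|e\|,\qquad\|\upsilon\|\le C\delta'\eta|r_i|\sqrt d .$$

For $\Psi=e^T\Theta^{-1}e$ and small $\delta_0$, it follows that

$$\mathbb E_t\Delta\Psi\le-\frac\eta n\sum_ir_i^2(2-\eta x_i^T\Theta x_i)+C\delta'\eta\|e\|^2\le-\eta\Psi/C .$$

Thus $\mathbb E[\|e_t\|^21_{t<\mathrm{exit}}]\le C\delta^2(1-\eta/C)^t$. The drift of the stopped process $W$ therefore has expected total length at most $C\delta$. Its martingale part has total variance at most $C\delta^2$. So the stopped process converges almost surely, and $\mathbb E\sup_t\|W-W^\circ\|_F\le C\delta$. Markov's inequality bounds the exit probability. If there is no exit, then $e_t\to0$. □

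To finish, choose $\delta'$ small, then $\delta\ll\delta'$, and then $T$ by Proposition 1. The margin $\mu$ and the bounds on the layers do not depend on these choices. By (14), Lemma 4 applies at step $\lfloor T/\eta\rfloor$.

With probability at least $1-C\delta/\delta'-o(1)$, SGD then converges to an interpolator within $C\delta'$ of $\theta^*+\sqrt{\Pi(b)}P_\perp v_0$, for some $b$ satisfying (5). Finally, $\theta(0)=\sqrt{\Pi(b_0)}\,v_0+o_P(1)$. Since $\delta'$ and $\delta/\delta'$ are arbitrary, (4) follows. □

### A.5 Proof of Corollary 1.1

By (4), $D=(1-\psi)c_1^2\,\Pi(b)/\epsilon^2+o_P(1)$. For equal gains, divide all weights by $c$ and the labels by $c^L$. This reduces the problem to $c=1$, $\gamma=s$ and $\epsilon=1/\rho$. Then

$$\Pi(b)=b^{L-1},\qquad G(b)=b-\frac{s\,b^L}{2L},\qquad H_0=\frac{s-s_c}{2L}.$$

*Case $H_0>0$.* Since $G(b)>0$, (5) gives $\epsilon^2/\Pi(b)\ge H_0$, which is (i). As $\epsilon\to0$ this forces $b\to0$, and so $\epsilon^2/\Pi(b)\to H_0$.

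*Case $H_0<0$.* Here $G(b)\ge-H_0-\omega(\epsilon)$, so $b$ stays away from zero as $\epsilon\to0$. Therefore $G(b)\to-H_0$. As $b$ lies on the increasing branch of $G$, it converges to the smallest positive root of $G=-H_0$.

*Case $H_0=0$.* Here $\epsilon^2=b^{L-1}(G(b)+o(\epsilon))$ with a non-negative error term, and $G(b)\ge b/2$. So $b=O(\epsilon^{2/L})$ and $b^{L-1}o(\epsilon)=o(\epsilon^2)$. Hence $b^L\sim\epsilon^2$.

Substituting into the formula for $D$ gives (ii). The first two cases do not use equal gains. They also give the claims for unequal gains in Section 3.2 and the claims after Theorem 2, where $H_0=0$ again forces $b\to0$. □

## B Proofs for Section 4

We use four standard facts; see [18] for the last three.

- A function of a standard Gaussian vector has variance at most the mean of its squared gradient norm (Poincaré).
- If the function is $\ell$-Lipschitz, it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\ell^2)}$.
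- An $O(n)\times k$ matrix with independent, centered, uniformly sub-Gaussian columns and $k\le n$ has norm at most $C\sqrt n$ with probability tending to one.
- An average of $k\gg\log n$ i.i.d. symmetric matrices of size $O(n)$ and bounded norm approaches its mean in operator norm.

Write $\Gamma_+=X_+X_+^T/d$, and let $K_+$ be the Gram matrix of $K$ on $X_+$. Put

$$\alpha=u(0),\qquad z_j=X_+w_j(0),\qquad S_j=\operatorname{diag}\sigma'(z_j).$$

Then $\mathbb E[S_j\Gamma_+S_j]=K_+$. Let $\Phi_t$ be the matrix with columns $\sigma(X_+w_j(t))$, and let $\Phi$ consist of the training rows of $\Phi_0$. The columns of $\Phi_0$ are centered and sub-Gaussian, so $\|\Phi_0\|\le C\sqrt n$.

### B.1 The rank-1 proxy

The matrix $K$ is the entrywise product of $\Gamma$ with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, it has unit diagonal and spectrum in $[\Lambda^{-1},\Lambda]$. So $K=\tilde X\tilde X^T/d$ for some $\tilde X$ satisfying Assumption 1.

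Run (2) on $\tilde X$ with $L=2$, $a(0)=1$ and $h_0=\tilde Xv_0=\Phi\alpha$, using the same indices as the network. Explicitly,

$$h=h_0+K\zeta,\qquad r=ah-y,\qquad\Delta\zeta=-\gamma a\,r_ie_i,\qquad\Delta a=-\eta\,r_ih_i,\qquad\zeta_0=0 .$$

We check (7). The moment bound holds because $h_0$ is sub-Gaussian. For a deterministic symmetric $Q$ with $\|Q\|\le C$, every entry of $\Phi^TQ\Phi-\operatorname{tr}(QK_0)I$ has second moment $O(n)$. This follows from independence off the diagonal and from Poincaré's inequality on it. Averaging over the signs of $\alpha$ gives

$$\mathbb E\|\Phi^TQ\Phi\alpha-\operatorname{tr}(QK_0)\alpha\|^2=O(nk)=o(n^2). \tag{15}$$

Taking $Q=K^{-1}$ shows that $\|Pv_0\|^2=h_0^TK^{-1}h_0/d\to q_0$. Moreover $q_0\ge\psi\,\mathbb E\sigma(z)^2/\Lambda>0$. So Proposition 1 applies.

Next apply Lemma 2(ii) with $B=(I-\alpha\alpha^T)\Phi^T/\sqrt n$. Its hypotheses follow from (15) with $Q=K^N$, and from $\mathbb E\|\Phi^TK^Ny\|^2=O(nk)$. Uniformly in $t\le T/\eta$, we get

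$$\|\Phi^Tr-\langle h_0,r\rangle\alpha\|=o_P(n). \tag{16}$$

Extend $r$ and $\zeta$ by zero to the test rows. By Lemma 2(i), before $\vartheta$ the quantities $\|r\|_4^4$, $\|\zeta\|_4^4$ and $\|\Gamma_+\zeta\|_4^4$ have expectation $O(n)$.

### B.2 Linearization of the neurons

**Lemma 5.** *Fix $M_0$. Uniformly over all $r,\zeta$ with $\|r\|_4^4,\|\zeta\|_4^4,\|\Gamma_+\zeta\|_4^4\le M_0n$,*

$$\frac1k\sum_j\Big(\frac{r^T(S_j\Gamma_+S_j-K_+)\zeta}{n}\Big)^2\to0,$$

$$\frac1n\sum_j\big\|\sigma(z_j+\alpha_j\Gamma_+S_j\zeta)-\sigma(z_j)-\alpha_jS_j\Gamma_+S_j\zeta\big\|^2\to0 .$$

*Proof.* First let $r,\zeta$ have entries bounded by $M_1$. For a single neuron, consider

$$\phi_1=\tfrac1n|r^T(S\Gamma_+S-K_+)\zeta|,\qquad\phi_2=n^{-1/2}\operatorname{dist}\big(\Gamma_+(S-\mathbb ES)\zeta,\ \{\|\cdot\|_\infty\le M_2\}\big).$$

Both are $C/\sqrt n$-Lipschitz in the Gaussian vector $\sqrt d\,w$ and in $(r,\zeta)$. Poincaré's inequality gives $\mathbb E\phi_1=O(n^{-1/2})$. The coordinates of $\Gamma_+(S-\mathbb ES)\zeta$ are sub-Gaussian with parameter $CM_1$, so $\mathbb E\phi_2\le CM_1^2/M_2$.

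The average of either function over the $k$ neurons deviates from its mean by more than $x$ with probability at most $2e^{-x^2nk/C}$. An $x\sqrt n$-net of the pairs $(r,\zeta)$ has $e^{O(n)}$ points. Since $k\to\infty$, both averages approach their means uniformly in $(r,\zeta)$.

Now, a vector with $\|\cdot\|_4^4\le M_0n$ is within $\sqrt{M_0n}/M_1$ of its truncation at level $M_1$. Truncating $r$ and $\zeta$, and using that the summands are bounded, proves the first claim.

For the second claim, put $g_j=\Gamma_+S_j\zeta$. Since $\mathbb ES$ is a multiple of $I$, the vector $g_j$ is a fixed multiple of $\Gamma_+\zeta$ plus $\Gamma_+(S_j-\mathbb ES)\zeta$. Truncation, the bound on $\phi_2$, and $\|g_j\|\le C\sqrt n$ show that

$$\frac1{nk}\sum_{j,i}(|g_{ji}|-M_3)_+^2$$

is uniformly as small as we wish, with probability tending to one, when $M_3$ is large. Each entry of the Taylor remainder has square at most

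$$\frac Ck\min\Big(g_{ji}^2,\frac{g_{ji}^4}k\Big)\le\frac Ck\Big(\frac{(2M_3)^4}{k}+4(|g_{ji}|-M_3)_+^2\Big).$$

Summing over $i$ and $j$ proves the second claim. □

### B.3 Proof of Theorem 2

Put $\tilde w_j=w_j(0)+\frac{\alpha_j}dX_+^TS_j\zeta$ and $\mathcal E=\big((w_j-\tilde w_j)_j,\ u-a\alpha\big)$. Stop at $\vartheta$ or when $\|\mathcal E\|>1$. Before this time, $\sum_j\|w_j-w_j(0)\|^2\le C$ and $\|\Phi_t\|\le C\sqrt n$.

Below, $\mathcal O$ denotes a quantity bounded by $C\|\mathcal E\|+\delta_t^{1/2}$, where $\delta_t$ is bounded and tends to zero in probability, uniformly in $t$. Such a $\delta_t$ meets the requirement of Lemma 1.

**The outputs.** Since $X_+\tilde w_j=z_j+\alpha_j\Gamma_+S_j\zeta$, Lemma 5 gives

$$\big\|\Phi_t-\Phi_0-[\alpha_jS_j\Gamma_+S_j\zeta]_j\big\|_F=\sqrt n\,\mathcal O. \tag{17}$$

Also $\|\frac1k\sum_jS_j\Gamma_+S_j-K_+\|\to0$. Therefore

$$\|f_t(X_+)-a\,(f_0(X_+)+K_+\zeta)\|=\sqrt n\,\mathcal O. \tag{18}$$

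In particular, the training residual $r'$ of the network satisfies $\|r'-r\|=\sqrt n\,\mathcal O$. We extend $r'$ by zero as well.

**The first layer.** We have $\Delta(w_j-\tilde w_j)=-\eta Y_{ij}x_i$, where

$$Y_{ij}=r'_i\,u_j\,\sigma'(\langle w_j,x_i\rangle)-r_i\,a\alpha_j\,\sigma'(z_{ji}).$$

Let $\pi_i=\frac1k\sum_j(\sigma'(\langle w_j,x_i\rangle)-\sigma'(z_{ji}))^2$. Then $\pi_i\le C$ and $\sum_i\pi_i\le Cn/k$. Hence

$$\sum_ir_i^2\pi_i\le C\|r\|_4^2\sqrt{n/k}=o_P(n),$$

and so $\|Y\|_F=\sqrt n\,\mathcal O$. The increment has mean of norm $\frac\eta n\|X^TY\|_F=\eta\,\mathcal O$. Its second moment is $\frac{\eta^2d}n\|Y\|_F^2=\eta\,\mathcal O^2$.

**The second layer.** We have $\Delta(u-a\alpha)=-\eta(r'_i\Phi_t^Te_i-r_ih_i\alpha)$. By (16), (17) and the first claim of Lemma 5,

$$\big\|\Phi_t^Tr'-\langle h_0+K\zeta,r\rangle\,\alpha\big\|=n\,\mathcal O .$$

So the mean increment has norm $\eta\,\mathcal O$. For the second moment, note that $\|\Phi_t^Te_i\|^2\le Cn$ and $\sum_i\|\Phi_t^Te_i\|^2\le Cnk$. These give

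$$\sum_i\big(r_i'^2\|\Phi_t^Te_i\|^2+r_i^2h_i^2\big)\le Cn\|r'-r\|^2+Cn\sqrt k\,\|r\|_4^2=n^2\mathcal O^2,$$

where we used $k=o(n)$. So the second moment is $\eta\,\mathcal O^2$.

**Conclusion.** Lemma 1 now gives $\max_{t\le T/\eta}\|\mathcal E_t\|\to0$. On the training rows, $a\zeta=K^{-1}(y+r-af_0(X))$. Substituting into (18) yields

$$f_t=\mathsf Iy+a\,(f_0-\mathsf If_0)+\mathsf Ir+o_P(1)$$

in root mean square over $X_+$. For large $T$, Proposition 1 makes $\|r\|/\sqrt n$ and $|a-\sqrt b|$ as small as we wish, for some $b$ satisfying (5). The map $\mathsf I$ has bounded norm, and $\|f_0(X_+)\|\le C\sqrt n$. This proves (6). □
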